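# Complexity Penalised ℓ¹- and Huber Regression: Almost Cubic Lower Bounds under SETH

Claude

*Autonomous unpublished manuscript*

**Keywords and Phrases:** complexity penalised M-estimation, segmented regression, least absolute deviations, Huber loss, dynamic programming, conditional lower bounds

**Mathematical Subject Classification:** 68Q17, 62J05, 62F35, 90C39, 68U05

**Abstract**

We study the worst-case cost of complexity penalised segmented regression with $n$ observations and a fixed number $l$ of parameters per interval. The covariates are part of the input. For least squares, $O(n^2)$ operations suffice. Assuming the Strong Exponential Time Hypothesis (SETH), we show that absolute deviations and Huber's loss behave differently: for every $\varepsilon>0$ there is an $l$ for which time $O(n^{3-\varepsilon})$ is impossible, even for one value of the penalty. For $l=2$, time $O(n^{2-\varepsilon})$ is impossible. For absolute deviations, an algorithm with exponent $3-2/l$ shows that neither exponent can be raised.

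## 1 Introduction

This paper is about the computational price of robustness in the segmentation of time series. An example shows where the price comes from.

Let $y_1,\dots,y_n$ be responses and $x_1,\dots,x_n\in\mathbb R^{l-1}$ covariates. A partition $\mathcal P$ of $T=\{1,\dots,n\}$ into intervals is rated by

$$H_\gamma(\mathcal P)=\gamma(|\mathcal P|-1)+\sum_{I\in\mathcal P}d_I^*,\qquad d_I^*=\inf_{\theta\in\mathbb R^l}\sum_{i\in I}\varrho\Big(y_i-\theta_0-\sum_{j=1}^{l-1}x_{ij}\theta_j\Big).\tag{1}$$

This is the regression model (13) of F. Friedrich, A. Kempe, V. Liebscher and G. Winkler (2005), with the constant and the columns of the design matrix as basis functions. Their Algorithm 1 minimises (1) in $O(n^2)$ steps once the numbers $d_I^*$ are available. For $\varrho(u)=u^2$ each $d_I^*$ is a function of a few cumulative moments, so the total cost is $O(n^2)$ for every fixed $l$. For $\varrho(u)=|u|$ and $l=1$ they obtain $O(n^2\ln n)$. In their Remark 7 they note that $\ell^1$-regression is harder to handle, and they give no comparable bound for it.

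Now fit a constant by absolute deviations, and extend the interval by two very large observations. The median moves to the next order statistic. Thus the end points of an interval can serve as an address, and the fit reads the corresponding entry from a table stored in the interior. With several covariates it reads several entries, and the remaining residuals test them against about $n$ hyperplanes. We show that, in the worst case, this work cannot be shared to any substantial extent between the $n^2$ intervals.

Our results concern integer data of polynomial size and minimisation up to additive error one. The two lower bounds assume SETH. They hold for absolute deviations, for Huber's functions, and for every loss within bounded distance of a positive rational multiple of $|u|$.

* For each $\varepsilon>0$ there is a fixed $l$ for which (1) cannot be minimised in time $O(n^{3-\varepsilon})$ (Theorem 1).
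* For straight lines in one covariate, that is $l=2$, it cannot be minimised in time $O(n^{2-\varepsilon})$ (Theorem 2).
* For absolute deviations and every fixed $l\ge2$, it can be minimised in time $O(n^{3-2/l+\varepsilon})$ (Theorem 3).

Under SETH, the exponent of penalised $\ell^1$-regression is therefore exactly two for $l=2$, and it tends to three as $l$ grows. In the hard instances the estimate has just two change points. The covariates are constructed along with the responses, and we make no claim about polynomial trends on an equidistant grid.

Let us place these results in the literature. Estimation of several breaks by least absolute deviations was studied by J. Bai (1998), and by regression quantiles by T. Oka and Z. Qu (2011). E. Zemel (1984) showed that a single $\ell^1$-fit takes linear time in fixed dimension. Fitting every interval from scratch therefore costs $O(n^3)$, and Theorem 1 says that this is nearly optimal for large $l$. For location models there are faster robust algorithms, see A. Weinmann et al. (2015) and P. Fearnhead and G. Rigaill (2019).

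M. Künnemann et al. (2017) proved quadratic conditional lower bounds for Bellman recursions with succinctly given interval costs. Those costs are cheap to evaluate, so such bounds cannot exceed $n^2$. We know of no earlier superquadratic lower bound for (1) with a convex loss and fixed $l$.

Reductions from Boolean orthogonality to geometry in few dimensions were developed by R. Williams (2018) and L. Chen (2020). B. Saha et al. (2026) reached every constructible superconstant dimension, by means of algebraic number theory. From this line of work we take the idea of packing blocks of bits into integers. Our Lemma 3 plays the role of Lemma 3.1 of Saha et al. It provides only an approximate signed sum, which is enough here, and its proof is elementary. For recent lower bounds on related geometric problems see N. Fischer (2026) and the preprint [19] on collinear points. We claim no novelty for the Chinese remainder encoding in Section 5 as such. The 3SUM and APSP hypotheses, refuted by J. Alman and V. Vassilevska Williams (2026), are not used.

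The paper is arranged as follows. Section 2 fixes the problem and the hypotheses. Section 3 turns a family of convex minimisation problems into a single time series. We apply this to general regression in Section 4 and to straight lines in Section 5. Section 6 contains the algorithm.

## 2 Formulation of the Problem

Fix $l\ge2$ and a loss $\varrho$. An *observation* is a pair $(x,y)\in\mathbb R^{l-1}\times\mathbb R$. We identify it with its *residual*

$$r(\theta)=y-\theta_0-\sum_{j=1}^{l-1}x_j\theta_j .$$

Thus observations are the affine functions on $\mathbb R^l$ in which $\theta_0$ has coefficient $-1$.

An *instance* consists of $n$ observations with integer entries and an integer $\gamma\ge0$. A *solution* is a partition $\mathcal P$ with

$$H_\gamma(\mathcal P)\le\min H_\gamma+1 .$$

The tolerance keeps questions of exact real arithmetic out of the discussion. Lower bounds for finding a solution apply all the more to exact minimisation.

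Algorithms run on a random access machine with words of logarithmic length, and may be randomised with error probability at most $1/3$. The *exponent* $\tau_\varrho(l)$ is the infimum of all $\tau$ such that, for every constant $\kappa$, instances whose numbers have modulus at most $n^\kappa$ can be solved in time $O(n^\tau)$. Adding a covariate that vanishes identically shows that $\tau_\varrho(l)$ is nondecreasing in $l$.

The lower bounds need one assumption on the loss and one from complexity theory.

**Hypothesis 1** *There are a rational $c_\varrho>0$ and a constant $C_\varrho$ such that $\big|\varrho(u)-c_\varrho|u|\big|\le C_\varrho$ for all $u\in\mathbb R$.*

**Example 1** Hypothesis 1 holds for $|u|$, for Huber's functions with rational threshold, for $\sqrt{1+u^2}$, and for $\ln\cosh u$, which corresponds to logistic noise.

**Hypothesis 2 (SETH)** *For every $\varepsilon>0$ there is a $k$ such that no randomised algorithm decides satisfiability of $k$-CNF formulae with $M$ variables in time $O(2^{(1-\varepsilon)M})$.*

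This hypothesis goes back to R. Impagliazzo and R. Paturi (2001). We also use a standard consequence. In the problem *3-OV* one is given three lists $\mathcal U,\mathcal V,\mathcal W$, each of $N$ vectors in $\{0,1\}^D$. The question is whether $\sum_i u_iv_iw_i=0$ for some $u\in\mathcal U$, $v\in\mathcal V$, $w\in\mathcal W$.

**Proposition 1** *Under Hypothesis 2, for every $\varepsilon>0$ there is a $c\ge1$ such that 3-OV with $D\le c\log_2N$ cannot be decided in time $O(N^{3-\varepsilon})$.*

This is the reduction of R. Williams (2005) with three groups of variables, applied after the sparsification lemma of R. Impagliazzo et al. (2001).

## 3 The Basic Construction

A *scheme* consists of three lists of observations: a left list $f_1,\dots,f_a$, a core $r_1,\dots,r_m$, and a right list $g_1,\dots,g_{a'}$. Its *size* is $a+m+a'$. For $0\le\alpha\le a$ and $0\le\beta\le a'$ put

$$F_{\alpha\beta}=\sum_{i\le\alpha}f_i+\sum_{i=1}^m|r_i|+\sum_{i\le\beta}g_i,\qquad V(\alpha,\beta)=\inf_{\theta\in\mathbb R^l}F_{\alpha\beta}(\theta).\tag{2}$$

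The two outer sums carry no absolute values. The scheme is *proper* if all $V(\alpha,\beta)$ are finite. We first show that minimising $V$ is a special case of minimising (1).

**Lemma 1** *Assume Hypothesis 1. Let a proper scheme of size $\nu\ge2$ be given, with integer entries of modulus at most an integer $X\ge1$. In $O(\nu)$ arithmetic operations one can construct an instance with $n=\Theta(\nu)$ and numbers bounded by $(\nu X)^{O(1)}$, with the following property. Every solution has three intervals, and its two change points determine a pair $(\alpha,\beta)$ with*

$$V(\alpha,\beta)\le\min V+\tfrac12 .$$

**Proof.** We first treat $\varrho(u)=|u|$ and allow half-integer responses.

*Preparations.* Let $\|\theta\|=|\theta_0|+X\sum_{j\ge1}|\theta_j|$, and let $\mathbf 1=(1,0,\dots,0)$ be the parameter of the constant function one. All residuals below are 1-Lipschitz for this norm.

A *frame at level $z$* is a run of $2(l-1)$ observations with response $z$, whose covariates are $\pm X$ times the unit vectors. Its cost at $\theta$ is

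$$2\sum_{j\ge1}\max\{|\theta_0-z|,\,X|\theta_j|\}\ \ge\ \|\theta-z\mathbf 1\|,\tag{3}$$

and it vanishes at $z\mathbf 1$.

Each $F_{\alpha\beta}$ is bounded below, and is affine on every closed cell of the arrangement of the hyperplanes $r_i=0$. Hence it attains its infimum on the whole of a minimal face of some cell. This face is the solution set of a subsystem of the equations $r_i=0$. By Cramer's rule it contains a point with

$$\|\theta\|\le Y_0:=l\cdot l!\,X^{l+1}.$$

*The series.* Put $k=a+a'$ and $W=36(k+1)+2$. For a member $f=(x,y)$ of the left or right list, let $\hat f=(x,Y+y/2)$, with $Y$ as specified below. The series consists of the following parts, in this order:

1. $W$ frames at level $2Y$;
2. $\hat f_a,\dots,\hat f_1$;
3. $W/2$ frames at level $Y_0$, then $W/2$ frames at level $-Y_0$, then the core;
4. $\hat g_1,\dots,\hat g_{a'}$;
5. $W$ frames at level $2Y$.

Its length $n$ does not depend on $Y$. We set $Y=2nY_0+2$ and $\gamma=(k+1)Y$. Call a partition *regular* if it has three intervals, and the middle one contains part 3 and is disjoint from parts 1 and 5.

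*Irregular partitions.* Consider the coarse problem with the same covariates, with responses $2,1,0,1,2$ in the five parts, and with penalty $k+1$. The parameters $2\cdot\mathbf 1,\,0,\,2\cdot\mathbf 1$ show that regular partitions have coarse value at most $3k+2$. We claim that all others have coarse value at least $3k+3$.

Take a partition and parameters with coarse value less than $3k+3$. The penalty allows at most three intervals. Hence each of the parts 1, 3 and 5 has at least $(W-2)/3=12(k+1)$ complete frames within a single interval. Call these intervals $I_1,I_2,I_3$.

Let $\delta$ be the largest of the distances of their parameters from $2\cdot\mathbf 1$, $0$ and $2\cdot\mathbf 1$, respectively. By (3) the selected frames cost at least $12(k+1)\delta$, so $\delta\le1/4$. In particular $I_1\ne I_2\ne I_3$, and these are the three intervals of the partition.

Each of the $k$ observations in parts 2 and 4 costs at least $1-\delta$. Together with the selected frames and the penalty this makes at least $3k+2$. If the partition were irregular, a response 2 would lie in $I_2$, or a response 0 in $I_1\cup I_3$. That observation has not yet been counted and costs at least $7/4$, a contradiction. This proves the claim.

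Each actual response differs by at most $Y_0$ from $Y$ times the coarse one. So $H_\gamma$ differs by at most $nY_0$ from $Y$ times the coarse functional. By the choice of $Y$, every irregular partition has value at least $\min H_\gamma+2$.

*Regular partitions.* Let the middle interval reach from $\hat f_\alpha$ to $\hat g_\beta$, where index zero means that it ends with part 3 on that side. Since $W\ge k$, inequality (3) shows that $2Y\mathbf 1$ is an optimal parameter in both outer intervals. There, an observation $\hat f$ costs $Y-y/2$. In the middle interval it costs

$$|Y-y/2+f(\theta)|\ \ge\ Y-y/2+f(\theta),$$

with equality if $\|\theta\|\le Y_0$. The frames of part 3 cost at least $2(l-1)WY_0$, again with equality if $\|\theta\|\le Y_0$. Since $F_{\alpha\beta}$ has a minimiser in this ball, the partition has value $\mathrm{const}+V(\alpha,\beta)$, with a constant independent of $\alpha$ and $\beta$.

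*General losses.* Multiply all responses by an even integer $\Lambda$ for which $c_\varrho\Lambda$ is an integer, and use the penalty $c_\varrho\Lambda\gamma$. The new instance is integral. Its functional for the loss $\varrho$ differs from $c_\varrho\Lambda H_\gamma$ by at most $C_\varrho n$. Therefore each of its solutions minimises $H_\gamma$ up to $(2C_\varrho n+1)/(c_\varrho\Lambda)$. This is at most $1/2$ for a suitable $\Lambda=O(n)$. □

Cores will be built from tables of numbers. Write $\Delta g(i)=g(i+1)-2g(i)+g(i-1)$.

**Lemma 2** *For $g:\{-Z,\dots,Z\}\to\mathbb R$, the function*

$$z\longmapsto\sum_{|i|<Z}\Delta g(i)\,|z-i|-2g(z)$$

*is affine on $\{-Z,\dots,Z\}$, with slope $g(Z-1)-g(Z)+g(-Z)-g(1-Z)$.*

**Proof.** The second difference of $|z-i|$ is 2 at $z=i$ and zero elsewhere. So all second differences of the displayed function vanish. The slope is read off between $Z-1$ and $Z$, where the sum of the $\Delta g(i)$ telescopes. □

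## 4 An Almost Cubic Lower Bound

We reduce 3-OV to the minimisation of $V$. The left change point will select $u\in\mathcal U$, and the right one $v\in\mathcal V$. The fitted parameter will encode the coordinatewise product $u\circ v$. The residuals will then count the vectors $w\in\mathcal W$ orthogonal to it.

The first obstacle is that $D$ grows, whereas the number of parameters must stay fixed. We split the $D=pb$ coordinates into $p$ blocks of length $b$, and index them by pairs $(j,i)$ with $1\le j\le p$ and $0\le i<b$. For an integer base $B$ put

$$R=B^b,\qquad a_j(u)=\sum_{i<b}u_{ji}B^i,\qquad a(u)=(a_1(u),\dots,a_p(u)).$$

In these variables, orthogonality is very nearly a short trigonometric sum.

**Lemma 3** *For every $\delta\in(0,1)$ there are integers $B\ge4$ and $p\ge1$ such that the following holds for all $b\ge1$. We have $R\le2^{\delta D}$. For each $w\in\{0,1\}^D$ one can compute, in time $2^{\delta D}D^{O(1)}$, a sum*

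$$P_w(\theta)=\sum_\nu c_\nu\cos\big(2\pi\langle k_\nu,\theta\rangle/R\big)$$

*of $O(2^{\delta D})$ terms, with $k_\nu\in\{0,\dots,R-1\}^p$ and rational $c_\nu$ of modulus at most $2^D$, such that*

$$\big|P_w(a(u))-1_{\{\langle u,w\rangle=0\}}\big|\le2^{1-2D}\qquad\text{for all }u\in\{0,1\}^D .$$

**Proof.** Choose, in this order:

* an integer $q\ge2$ with $q^{1/(q-1)}\le2^{\delta/3}$;
* a rational $\mu\in(0,1)$ with $(2e/\mu)^\mu\le2^{\delta/3}$;
* a multiple $B\ge4$ of $q$ such that $\sigma=2\pi/(B-1)$ satisfies $(2\sigma)^\mu\le1/8$;
* an integer $p\ge\delta^{-1}\log_2B$.

Then $R\le2^{\delta D}$. Write $\mathrm E(z)=\exp(2\pi\sqrt{-1}\,z)$.

Divide the coordinates into $\lceil D/(q-1)\rceil$ groups of at most $q-1$ elements. The inner product of $u$ and $w$ over one group is a number $z\in\{0,\dots,q-1\}$, and

$$1_{\{z=0\}}=\frac1q\sum_{t=0}^{q-1}\mathrm E(tz/q).$$

Multiplying over the groups expresses $1_{\{\langle u,w\rangle=0\}}$ as an average of at most $q\,2^{\delta D/3}$ functions $\mathrm E(\langle\xi,u\rangle)$, where $\xi\in\{0,1/q,\dots,(q-1)/q\}^D$. It suffices to approximate each of them.

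For $0\le i\le b$ put

$$z_{ji}=\sum_{h<i}u_{jh}B^{h-i},\qquad\omega_{ji}=\mathrm E(z_{ji})=\mathrm E\big(B^{b-i}a_j(u)/R\big).\tag{4}$$

Then $0\le z_{ji}\le1/(B-1)$, and so $|\omega_{ji}-1|\le\sigma$. Moreover $u_{ji}=Bz_{j,i+1}-z_{ji}$. Consequently

$$\mathrm E(\langle\xi,u\rangle)=\prod_{j,\,i<b}\omega_{j,i+1}^{\,B\xi_{ji}}\ \cdot\prod_{j,\,i<b}\big(1+(\omega_{ji}-1)\big)^{-\xi_{ji}} .\tag{5}$$

The exponents in the first product are integers. The powers in the second are principal values.

Expand the second product by the binomial series in the $D$ variables $\omega_{ji}-1$. All coefficients have modulus at most one, because $0\le\xi_{ji}<1$. There are at most $2^{D+m}$ terms of total degree $m$. Discarding those of degree greater than $M=\lfloor\mu D\rfloor$ causes an error of at most

$$2^D\sum_{m>M}(2\sigma)^m\le2^{D+1}(2\sigma)^{\mu D}\le2^{1-2D}.$$

The number of remaining terms is

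$$\binom{D+M}{M}\le(2e/\mu)^{\mu D}\le2^{\delta D/3}.$$

Each expands into at most as many monomials in the $\omega_{ji}$, with rational coefficients of modulus at most $2^M$. By (4), such a monomial times the first product in (5) equals $\mathrm E(\langle k,a(u)\rangle/R)$. Here $k$ is an integer vector that does not depend on $u$ and may be reduced modulo $R$.

Averaging over $\xi$ and taking real parts gives $P_w$. It has at most $q\,2^{\delta D}$ terms, each computable in time polynomial in $D$. □

The second obstacle is that a sum of absolute residuals is convex, whereas $P_w$ oscillates. We add a quadratic function to restore convexity. Further parameters then cancel its contribution, along with the cost of reading the tables.

**Lemma 4** *Fix $\delta\in(0,1)$ and let $p$ be as in Lemma 3. Let an instance of 3-OV be given, with $p\mid D$ and $D\ge\max\{5,\log_2N\}$. Write $\mathcal U=(u^0,\dots,u^{N-1})$, $\mathcal V=(v^0,\dots,v^{N-1})$ and*

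$$\chi(u,v)=\#\{w\in\mathcal W:\langle u\circ v,w\rangle=0\}.$$

*In time $N2^{5\delta D}D^{O(1)}$ one can construct a proper scheme with $l=2p+1$, with outer lists of length $N-1$, of size $O(N2^{5\delta D})$, and with integer entries bounded by $2^{O(D)}$. Every pair with $V(\alpha,\beta)\le\min V+1/2$ maximises $\chi(u^\alpha,v^\beta)$.*

**Proof.** The parameters are the intercept $\theta_0$ and two vectors $\theta,\eta\in\mathbb R^p$. The intercept enters only in the last step. Throughout, "const" denotes numbers that depend neither on the parameters nor on the pair $(u,v)$.

*Step 1: addresses.* Put $S=4^b\le R$ and $L=4RS$. Let $\bar u_j=\sum_iu_{ji}2^i$, define $\bar v_j$ likewise, and set

$$s_j=\bar u_j+2^b\bar v_j,\qquad s_j'=\bar u_j+2^b(2^b-1-\bar v_j).$$

The map $s_j\mapsto s_j'$ is a permutation $s\mapsto s'$ of $\{0,\dots,S-1\}$. In $s_j^2+s_j'^2$ the mixed terms cancel. Hence

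$$s_j,\quad s_j',\quad s_j^2+s_j'^2\quad\text{are each a function of }u\text{ plus a function of }v.\tag{6}$$

The number $s_j$ determines the $j$-th blocks of $u$ and $v$. So $a_j(u\circ v)=\tilde a(s_j)$ for a function $\tilde a:\{0,\dots,S-1\}\to\{0,\dots,R-1\}$. The table $\lambda(s)=Ls+\tilde a(s)$ is strictly increasing. The vector

$$\theta^{uv}=(\lambda(s_1),\dots,\lambda(s_p))\in\{0,\dots,LS\}^p$$

is congruent to $a(u\circ v)$ modulo $R$.

*Step 2: counting.* Let $(c_\nu,k_\nu)$, $1\le\nu\le J$, be all the terms of $\sum_{w\in\mathcal W}P_w$. Then $J=O(N2^{\delta D})$. Put $Z=pRLS$. For integers $|z|\le Z$, compute an integer $h_\nu(z)$ within distance one of $-16Jc_\nu\cos(2\pi z/R)$. Lemma 3 and periodicity give

$$\sum_\nu h_\nu(\langle k_\nu,\theta^{uv}\rangle)=-16J\big(\chi(u,v)+\epsilon_{uv}\big),\qquad|\epsilon_{uv}|\le N2^{1-2D}+\tfrac1{16}\le\tfrac18 .\tag{7}$$

Let $K=2\max_{\nu,z}|h_\nu(z)|$. For a sign vector $\varsigma\in\{\pm1\}^p$ put $g_{\nu\varsigma}(z)=Kz^2+h_\nu(z)$ if all signs are positive, and $g_{\nu\varsigma}(z)=Kz^2$ otherwise. The second differences of these functions are nonnegative integers. Therefore

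$$\Gamma(\theta)=\sum_{\nu,\varsigma}\ \sum_{|i|<Z}\Delta g_{\nu\varsigma}(i)\,\big|\langle\varsigma\circ k_\nu,\theta\rangle-i\big|$$

is a sum of at most $2^{p+1}JZ$ absolute values of integer affine functions. The factors $\Delta g_{\nu\varsigma}(i)$ are simply taken inside.

The sum over $\varsigma$ of $\langle\varsigma\circ k_\nu,\theta\rangle^2$ has no mixed terms. Lemma 2 thus gives explicit integer polynomials $Q_j$ of degree at most two with

$$\Gamma(\theta)=\mathrm{const}+2\sum_\nu h_\nu(\langle k_\nu,\theta\rangle)+\sum_{j=1}^pQ_j(\theta_j)\qquad\text{on }\{0,\dots,LS\}^p.\tag{8}$$

*Step 3: reading the table.* For $t\in\mathbb R$ and $0\le s<S$ let

$$\Psi(t,s)=\sum_{i=0}^{S-1}|t-\lambda(i)|-(2s+1-S)\,t .$$

This function is convex in $t$. Its slope is $-1$ just left of $\lambda(s)$ and $+1$ just right of it. Hence

$$\Psi(t,s)\ge\Psi(\lambda(s),s)+|t-\lambda(s)|.\tag{9}$$

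Its minimal value is

$$\Psi(\lambda(s),s)=\sum_{i>s}\lambda(i)-\sum_{i<s}\lambda(i)=L\binom S2-Ls^2+\psi(s),\tag{10}$$

where $\psi(s)=\sum_{i>s}\tilde a(i)-\sum_{i<s}\tilde a(i)$ has modulus at most $RS$.

Choose a positive integer $\Omega=2^{O(D)}$ that bounds all $|Q_j(\lambda(s))|$ and is a Lipschitz constant of $\Gamma$ for the $\ell^1$-norm. By (9), the function $\Gamma(\theta)+\Omega\sum_j\Psi(\theta_j,s_j)$ attains its minimum over $\mathbb R^p$ at $\theta^{uv}$.

*Step 4: cancellation.* Define $\Phi_j$ on $\{0,\dots,S-1\}$ by

$$\Phi_j(s')=\Omega Ls'^2+\Omega\psi(s)+Q_j(\lambda(s)).$$

Its second differences are at least $2\Omega L-4\Omega(RS+1)\ge0$. So the numbers $t_{ji}=(\Phi_j(i)-\Phi_j(i-1))/2$, $1\le i<S$, are nondecreasing in $i$. Put

$$\Psi_j(t,s')=\sum_{i=1}^{S-1}|t-t_{ji}|-(2s'+1-S)\,t .$$

Bound $|t-t_{ji}|$ below by $t-t_{ji}$ for $i\le s'$, and by $t_{ji}-t$ for $i>s'$. The variable $t$ then drops out. By monotonicity, all these bounds are attained simultaneously at one of the points $t_{ji}$. Thus

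$$\min_t\Psi_j(t,s')=\sum_{i>s'}t_{ji}-\sum_{i\le s'}t_{ji}=\mathrm{const}-\Phi_j(s').\tag{11}$$

Now consider

$$F^{uv}(\theta,\eta)=\Gamma(\theta)+\sum_{j=1}^p\Big(\Omega\Psi(\theta_j,s_j)+\Psi_j(\eta_j,s_j')+\Omega L(s_j^2+s_j'^2)\Big).$$

Insert (8), (10) and (11). The squares, the terms with $\psi$ and the terms with $Q_j$ all cancel. By (7) there remains

$$\min F^{uv}=\mathrm{const}-32J\big(\chi(u,v)+\epsilon_{uv}\big).\tag{12}$$

*Step 5: the scheme.* By (6) we can write $F^{uv}=G+A_u+A'_v$ with affine functions $A_u$ and $A'_v$ of $(\theta,\eta)$. Here $G$ does not depend on $(u,v)$ and is a sum of $m_0\le2^{p+1}JZ+2pS$ absolute values of affine functions.

Every $F^{uv}$ has a minimiser in one common box, whose coordinates are bounded by $2^{O(D)}$. Choose an integer $C_0=2^{O(D)}$ such that $C_0+A_{u^0}+A'_{v^0}\ge0$ on this box. The outer lists are

$$f_\alpha=A_{u^\alpha}-A_{u^{\alpha-1}}-\theta_0,\qquad g_\beta=A'_{v^\beta}-A'_{v^{\beta-1}}-\theta_0,\qquad1\le\alpha,\beta<N.$$

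The core consists of

* the observation $r-\theta_0$ for each term $|r|$ of $G$,
* the observation $C_0+A_{u^0}+A'_{v^0}-\theta_0$,
* $m_0+2N$ copies of the observation $-\theta_0$.

These copies outnumber all other observations. So replacing $\theta_0$ by zero never increases $F_{\alpha\beta}$. For $\theta_0=0$ we have $F_{\alpha\beta}\ge C_0+F^{u^\alpha v^\beta}$, with equality on the box. Hence

$$V(\alpha,\beta)=C_0+\min F^{u^\alpha v^\beta}.$$

By (12), a pair that does not maximise $\chi$ has $V\ge\min V+24J$.

The covariates are integers and the responses are multiples of $1/2$. Doubling all responses makes the scheme integral and doubles $V$. Finally, $Z=4pR^2S^2\le4p\,2^{4\delta D}$, which gives the bounds on size and time. All entries are bounded by $2^{O(D)}$, since $N\le2^D$. □

The main result follows.

**Theorem 1** *Assume Hypotheses 1 and 2. For every $\varepsilon>0$ there is an $l_0$ such that $\tau_\varrho(l)\ge3-\varepsilon$ for all $l\ge l_0$.*

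**Proof.** Let $\varepsilon<1$, and take $c$ from Proposition 1 for $\varepsilon/2$. Choose $\delta\in(0,1)$ with

$$(3-\varepsilon)(1+5c\delta)<3-\varepsilon/2,$$

and put $l_0=2p+1$ with $p$ from Lemma 3.

Given an instance of 3-OV with $D\le c\log_2N$, append zero coordinates until Lemma 4 applies. Then $D\le c\log_2N+O(1)$. Lemmas 4 and 1 produce a series of length $n=O(N^{1+5c\delta})$, with $n\ge N$ and with numbers bounded by $N^{O(1)}$. Any solution yields a pair $(u,v)$ that maximises $\chi$. One pass through $\mathcal W$ tells whether $\chi(u,v)>0$, and this decides the instance.

If $\tau_\varrho(l_0)<3-\varepsilon$, the total time is $O(N^{3-\varepsilon/2})$, contradicting Proposition 1. Larger values of $l$ are covered by monotonicity. □

**Remark 1** The proof uses SETH only through Proposition 1. Moreover, the minimisers have three intervals. So the bound also holds if the penalty is dropped and exactly two change points are prescribed.

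## 5 Straight Lines

For $l=2$ we can read a formula directly from the values of the fitted line. As before, convexity is restored by a quadratic function. This time the outer lists remove it.

**Theorem 2** *Under Hypotheses 1 and 2 we have $\tau_\varrho(2)\ge2$.*

**Proof.** Let a $k$-CNF formula with $M$ variables and $K$ distinct clauses be given, where $1\le K\le(2M+1)^k$. Fix an integer $s$, and split the variables into $2s$ groups of at most $b=\lceil M/(2s)\rceil$ elements. For large $M$ there are distinct primes $p_1,\dots,p_{2s}$ in $[2^b,2^{b+1}]$. Put $N=2^{s(b+1)}$.

A pair $(u,v)\in\{0,\dots,N\}^2$ encodes an assignment. Group $i$ receives the lowest binary digits of $u\bmod p_i$ if $i\le s$, and of $v\bmod p_i$ if $i>s$. By the Chinese remainder theorem every assignment occurs. Let $\operatorname{viol}(u,v)$ be the number of violated clauses.

We describe a line by its values $u=\theta_0$ and $v=\theta_0+\theta_1$ at the covariate values 0 and 1. Its value at $t$ is $L_t=(1-t)u+tv$.

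*One covariate value per clause.* Put $t^*=2^{k(b+1)}+1$. For each clause $C$ choose an integer $t_C\in[2,t^*]$ such that, for every group $i$ that $C$ meets,

$$t_C\equiv0\pmod{p_i}\ \text{ if }i\le s,\qquad t_C\equiv1\pmod{p_i}\ \text{ if }i>s.$$

For $(u,v)\in\{0,\dots,N\}^2$, the integer $L_{t_C}$ has modulus at most $t^*N$. It is congruent to $u$ modulo the primes of the first kind and to $v$ modulo those of the second. So it determines whether $C$ is violated.

Put $Z=t^*N+2$. We obtain a function $h_C:\{-Z,\dots,Z\}\to\{0,1\}$ that vanishes for $|z|>t^*N$, and for which $h_C(L_{t_C})$ indicates violation of $C$.

*The core.* Define

$$G_C(z)=\sum_{|i|<Z}\big(2+\Delta h_C(i)\big)|z-i|,\qquad G_0(z)=\sum_{|i|<Z}|z-i| .$$

The weights $2+\Delta h_C(i)$ lie in $\{0,\dots,4\}$. By Lemma 2, at integers $|z|\le Z$,

$$G_C(z)=2z^2+2h_C(z)+\mathrm{const},\qquad G_0(z)=z^2+\mathrm{const}.$$

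Both functions are convex, and affine between consecutive integers. At an integer $|z|<Z$, the right slope of $G_C$ is at least $4z$ and the left slope is at most $4z$. So $4z$ is a subgradient of $G_C$ there. Likewise, $2z$ is a subgradient of $G_0$. Set

$$G(u,v)=\sum_C\Big(G_C(L_{t_C})+2t_C(t_C-1)\,G_0(u+v)\Big).$$

Since $|u+v-i|=2|L_{1/2}-i/2|$, this is the sum of the absolute residuals of $O(Kt^{*2}Z)$ observations of the forms $(t_C,i)$ and $(1/2,i/2)$, with repetitions. They form the core.

The quadratic part of $G$ is

$$\sum_C\Big(2L_{t_C}^2+2t_C(t_C-1)(u+v)^2\Big)=Au^2+A'v^2,$$

with the positive integers $A=2\sum_C(t_C-1)(2t_C-1)$ and $A'=2\sum_Ct_C(2t_C-1)$. At each point $(i,j)\in\{0,\dots,N\}^2$, therefore, $(2Ai,2A'j)$ is a subgradient of $G$, and

$$G(i,j)=\mathrm{const}+Ai^2+A'j^2+2\operatorname{viol}(i,j).\tag{13}$$

*The outer lists.* For $i=1,\dots,N$ in turn, put $2A$ copies of $(0,i-\frac12)$ into the left list, and $2A'$ copies of $(1,i-\frac12)$ into the right list. For a *grid pair* $(\alpha,\beta)=(2Ai,2A'j)$ we get

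$$F_{\alpha\beta}(u,v)=G(u,v)+A(i^2-2iu)+A'(j^2-2jv).$$

Zero is a subgradient of this function at $(i,j)$. By (13),

$$V(2Ai,2A'j)=\mathrm{const}+2\operatorname{viol}(i,j).$$

Every other $F_{\alpha\beta}$ is a convex combination of the functions at its at most four neighbouring grid pairs. So $V(\alpha,\beta)$ is at least the smallest of their values. It follows that the scheme is proper. It also follows that a pair with $V\le\min V+1/2$ is a grid pair minimising $\operatorname{viol}$, or is adjacent to one.

Doubling all covariates and responses makes the scheme integral and doubles $V$. Lemma 1 then gives an instance with polynomially bounded numbers, of length

$$n=O(Kt^{*3}N)\le M^{O(1)}\,2^{(1+3k/s)M/2}.$$

It is constructed in time $nM^{O(1)}$. From any solution we decide satisfiability by testing at most four assignments.

Suppose that $\tau_\varrho(2)<2-\varepsilon$ with $0<\varepsilon<1$. For each $k$, choose $s$ with $(1-\varepsilon/2)(1+3k/s)<1-\varepsilon/4$. Then satisfiability of $k$-CNF formulae is decided in time $O(2^{(1-\varepsilon/4)M})$ for every $k$. This contradicts Hypothesis 2. □

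**Remark 2** The observations in this proof are unweighted. Their covariate values repeat and are not monotone in time.

## 6 A Subcubic Algorithm

It remains to show that the two lower bounds have the right exponents for absolute deviations. We combine two standard tools.

The first is the cutting lemma, see B. Chazelle (1993). Let $l$ and $t$ be constants. Given $s$ hyperplanes in $\mathbb R^l$, one can divide $\mathbb R^l$ in $O(s)$ operations into $O(t^l)$ relatively open, possibly unbounded simplices, each crossed by at most $s/t$ of the hyperplanes. The constant in $O(t^l)$ depends only on $l$. A hyperplane *crosses* a simplex if it meets it without containing it.

The second is Theorem 6.4.9 of M. Grötschel et al. (1988). Suppose that a polyhedron is described by inequalities of encoding length at most $\varphi$, and is accessible through an exact separation oracle. Then a linear function can be minimised over it exactly. The time and the number of oracle calls are polynomial in $\varphi$, the dimension and the encoding length of the objective.

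**Theorem 3** *Let $\varrho(u)=|u|$, and fix $l\ge2$ and $\varepsilon>0$. For integer data of polynomial size, all values $d_I^*$ can be computed exactly in total time $O(n^{3-2/l+\varepsilon})$. A solution can be found within the same time. In particular, $\tau_\varrho(l)\le3-2/l$.*

**Proof.** For a set of $s$ observations we build a search tree in the manner of K. Clarkson (1987). Apply the cutting lemma to the hyperplanes $r_i=0$. On a given simplex, each residual whose hyperplane does not cross it has a constant sign in $\{-1,0,1\}$. Store the sum of these residuals, each multiplied by its sign. Then recurse on the crossing hyperplanes, again cutting the whole space. Each cutting is computed from input hyperplanes alone, so all numbers have $O(\log n)$ bits.

For a large constant $t$, the construction takes $O(s^{l+\varepsilon/2})$ operations and the tree has depth $O(\log s)$. Given $\theta$, summation along one path yields the affine function $\sum_i\operatorname{sign}(r_i(\theta))\,r_i$.

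Build these trees for all dyadic intervals of length at most $s_0=n^{2/l}$. Up to logarithmic factors this costs

$$ns_0^{\,l-1+\varepsilon/2}\le n^{3-2/l+\varepsilon/2}.$$

Each interval $I$ is a disjoint union of $O(n/s_0+\log n)$ such dyadic intervals. That many searches give an affine minorant of $\sum_{i\in I}|r_i|$ which is exact at a prescribed $\theta$. This is a separation oracle for the epigraph

$$\Big\{(\theta,z):\ z\ge\sum_{i\in I}\varsigma_ir_i(\theta)\ \text{ for all }\varsigma\in\{-1,0,1\}^I\Big\}.$$

The defining inequalities have encoding length $O(\log n)$. Hence $d_I^*$ is found with $(\log n)^{O(1)}$ oracle calls, at points with $(\log n)^{O(1)}$ bits. All intervals together take time $n^{3-2/l}(\log n)^{O(1)}$.

Finally, round each $d_I^*$ to a multiple of $1/(2n)$, and run Algorithm 1 of F. Friedrich et al. (2005). Rounding changes the value of any partition by at most $1/2$. So the output is a solution. □

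With the unrounded table, the same recursion returns an exact minimiser in $O(n^2)$ further operations on rational numbers. The three theorems together give the following.

**Corollary 1** *Let $\varrho(u)=|u|$ and assume Hypothesis 2. Then*

$$\tau_\varrho(2)=2,\qquad\tau_\varrho(l)<3\ \text{ for every }l\ge2,\qquad\lim_{l\to\infty}\tau_\varrho(l)=3 .$$

**Remark 3** The lower bounds concern the worst case, at a relative accuracy that is an inverse polynomial in $n$. They do not exclude fast algorithms for random data, or for a fixed relative error. The value of $l_0$ in Theorem 1 depends on the constant $c$ in Proposition 1, which SETH does not specify. We have not determined $\tau_\varrho(l)$ for any individual $l\ge3$, nor the exponent for polynomial trends on an equidistant grid.

In summary, and assuming SETH, the quadratic bound for penalised least squares regression does not extend to $\ell^1$- or Huber regression with every fixed number of covariates. For $\ell^1$-regression on one covariate, the exponent two of the Bellman recursion is attained and is optimal. For many covariates, the exponent of the best algorithm approaches that of fitting each interval separately.
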